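# Kantorovich's Theorem beyond the Constant 1/2 in Riemannian Manifolds of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Kantorovich theorem of Ferreira and Svaiter requires finite dimension and $\ell\le1/2$, where $\ell$ is the length of the first Newton step times a normalized Lipschitz constant of the covariant derivative. Let $m\in[0,\ell]$ be the same product for the component of the normalized field along that step. Assuming the Lipschitz condition on an explicit ball, we prove that Newton's method converges to a locally unique singularity whenever $9\ell^2+7\ell m\le4$. This allows $\ell$ up to $2/3$. The manifold must be complete, but may be infinite dimensional, and no curvature bound is needed. The radii of existence and uniqueness are optimal. For existence alone we find the exact thresholds: $\ell+m\le1$ in finite dimensional manifolds, and $\ell^2+m\le3/4$ in infinite dimensional Hilbert space.

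## 1. INTRODUCTION

Kantorovich's theorem [12] uses data at a starting point and a Lipschitz constant to show that an equation has a locally unique solution and that Newton's method finds it. For a vector field $X$ on a Riemannian manifold $M$, with covariant derivative $\mathscr DX(p)v=\nabla_vX$, the method is as follows.

**Algorithm 1.1.** Given $p_0\in M$, set
$$p_{k+1}=\exp_{p_k}N(p_k),\qquad\text{where } N(p)=-\mathscr DX(p)^{-1}X(p).\tag{1.1}$$

Ferreira and Svaiter [11] proved Kantorovich's theorem for (1.1) in complete finite dimensional manifolds, and left the infinite dimensional case open. Their condition is $\ell=abL\le1/2$, where $a$ bounds $\|\mathscr DX(p_0)^{-1}\|$, $b$ bounds $\|N(p_0)\|$, and $L$ is a Lipschitz constant of $\mathscr DX$.

Later work developed Smale's theory in manifolds [8] and affine invariant theorems with general majorant functions (Alvarez, Bolte and Munier [2], Li and Wang [14], Bittencourt and Ferreira [6]). Weaker criteria are available when the Lipschitz constant centered at $p_0$ is smaller than the full one [3, 4]. Local convergence in Banach manifolds is studied in [15].

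These semilocal criteria measure the size of the nonlinearity but not its direction. Consider, for unit vectors $u,w$ in the Euclidean plane,
$$X(x)=x-\ell u-\tfrac12\|x\|^2w,\qquad p_0=0.\tag{1.2}$$
For every $w$ we have $\mathscr DX(0)=I$, $\|N(0)\|=\ell$ and $\|\mathscr DX(x)-\mathscr DX(y)\|=\|x-y\|$. If $w=u$ and $\ell>1/2$, there is no zero. Hence no criterion based only on these norms applies to (1.2) when $\ell>1/2$, whatever $w$ is.

Our aim is to pass this limit by using one more number $m\le\ell$. In the setting of [11] it is
$$m=L\,\|\mathscr DX(p_0)^{-*}N(p_0)\|,$$
where $A^{-*}$ denotes the adjoint of $A^{-1}$. It costs one more linear system at $p_0$ and needs no further information on $X$. We show that $\ell\le1/2$ can be replaced by $9\ell^2+7\ell m\le4$, in any dimension. When $\ell>1/2$ the Lipschitz condition is required on the ball of radius $6/(5aL)$. For (1.2) with $w\perp u$, this covers all $\ell\le2/3$.

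For $\ell>1/2$ the scalar majorant has no root. We follow a majorant for finitely many steps only, and then show that the iterates are trapped behind an annulus which they can neither enter nor cross.

Section 2 contains definitions and estimates along geodesics. The results are stated and proved in Section 3, and Section 4 lists what remains open.

## 2. BASIC DEFINITIONS AND AUXILIARY RESULTS

Throughout, $M$ is a connected smooth Riemannian manifold modelled on a real Hilbert space of finite or infinite dimension, whose metric induces the topology of each tangent space [13]. We assume that $(M,d)$ is a complete metric space, so geodesics are defined for all times. Open and closed balls are written $B(p,r)$ and $B[p,r]$, and $P_{\xi,s,t}$ is parallel transport from $\xi(s)$ to $\xi(t)$.

The Hopf–Rinow theorem fails in infinite dimension [5]. We use the following substitute.

**Theorem 2.1** (Ekeland [10]). *For each $q\in M$, the points that can be joined to $q$ by a minimizing geodesic are dense in $M$.*

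Let $\Omega\subseteq M$ be open, and let $X$ be a vector field that is continuous on $\bar\Omega$ and $C^1$ on $\Omega$. Fix $p_0\in\Omega$ such that $A_0=\mathscr DX(p_0)$ is invertible and $X(p_0)\neq0$. Put
$$v_0=N(p_0),\qquad b=\|v_0\|,\qquad u=v_0/b,\qquad r(p)=d(p_0,p).$$
A point is *accessible* if a minimizing geodesic joins it to $p_0$. A unit speed curve $\xi$ in $\Omega$ with $\xi(0)=p_0$ is *admissible* if it consists of a minimizing geodesic, possibly of length zero, followed by any geodesic. For such a curve, set
$$Y_\xi(t)=A_0^{-1}P_{\xi,t,0}X(\xi(t)),\qquad A_\xi(t)=A_0^{-1}P_{\xi,t,0}\,\mathscr DX(\xi(t))\,P_{\xi,0,t}.$$
Then $Y_\xi(0)=-v_0$ and $A_\xi(0)=I$. On each geodesic piece $Y_\xi'=A_\xi w$, where $w=P_{\xi,t,0}\xi'(t)$ is a constant unit vector.

**Definition 2.2.** For $e\in T_{p_0}M$, let $\Lambda(e)$ be the least common Lipschitz constant of the maps $t\mapsto A_\xi(t)^*e$, with $\xi$ admissible. We say that $X$ *has constants* $(K,K_\parallel)$, where $K>0$, if
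$$\Lambda(e)\le K\ \text{ for all unit vectors } e,\qquad \Lambda(u)\le K_\parallel\le K.$$
In this case we put $\ell=Kb$ and $m=K_\parallel b$.

The first inequality says that $A_\xi$ is $K$-Lipschitz. This is the affine invariant condition of [9], imposed on curves with two pieces as in [2]. The second is no restriction, since $K_\parallel=K$ is allowed.

In [11], $\mathscr DX\in\mathrm{Lip}_L(\Omega)$ means that $t\mapsto P_{\gamma,t,0}\mathscr DX(\gamma(t))P_{\gamma,0,t}$ is $L$-Lipschitz for every unit speed geodesic $\gamma$ in $\Omega$. This implies $\Lambda(e)\le L\|A_0^{-*}e\|$. So if $\|A_0^{-1}\|\le a$, we may take
$$K=aL,\qquad \ell=abL,\qquad m=L\|A_0^{-*}v_0\|.\tag{2.1}$$

Multiplying the metric by $K^2$ changes neither (1.1) nor $\ell$ and $m$. **In all lemmas and proofs we therefore assume $K=1$.** Then $b=\ell$, and $K_\parallel$ equals $\alpha:=m/\ell$. Define
$$\mathcal C=\{y\in T_{p_0}M:\|y\|\le1,\ |\langle y,u\rangle|\le\alpha\},\qquad \Phi(t)=\sqrt{\ell^2+2mt+t^2}\quad(t\ge0).$$
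The set $\mathcal C$ is closed, convex and symmetric, and $\Phi$ is increasing and $1$-Lipschitz. Moreover,
$$(A_\xi(t)-A_\xi(s))w\in|t-s|\,\|w\|\,\mathcal C,\qquad \|v_0+y\|\le\Phi(t)\ \text{ for } y\in t\,\mathcal C.\tag{2.2}$$

In the rest of this section, $B(p_0,R)\subseteq\Omega$ and $U=B(p_0,\min\{1,R\})$.

**Lemma 2.3.**

(i) *Let $\xi(\tau)=\exp_{p_0}(\tau e)$, with $\|e\|=1$, lie in $\Omega$ for $0\le\tau\le t$. Then*
$$Y_\xi(t)=te-v_0+E,\qquad E\in\tfrac{t^2}2\mathcal C,\qquad|\langle E,e\rangle|\le\Lambda(e)\tfrac{t^2}2.$$
*If $t<1$, then $\|A_\xi(t)^{-1}\|\le1/(1-t)$.*

(ii) *On $U$, the operator $\mathscr DX$ is invertible, $\|\mathscr DX\|\le2\|A_0\|$, and $N$ is locally Lipschitz.*

(iii) *Every singularity $q\in B[p_0,R]$ satisfies $r(q)\le\Phi(r(q)^2/2)$.*

*Proof.* We have $E=\int_0^t(A_\xi(\tau)-I)e\,d\tau$ and $\|A_\xi(t)-I\|\le t$. This gives (i).

At an accessible $p\in U$ it follows that $\|\mathscr DX(p)\|\le2\|A_0\|$ and $\|\mathscr DX(p)^{-1}\|\le\|A_0^{-1}\|/(1-r(p))$. Also, $\mathscr DX$ is $\|A_0\|$-Lipschitz along every geodesic in $U$ that starts at $p$. By density and continuity, these three facts hold at every $p\in U$. Nearby points are joined by short geodesics depending smoothly on their endpoints. So $\mathscr DX$, and hence $N$, is locally Lipschitz in charts.

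Finally, (i) and (2.2) give $r(q)\le\Phi(r(q)^2/2)+\|A_0^{-1}\|\|X(q)\|$ for accessible $q\in B(p_0,R)$. Such points are dense in $B[p_0,R]$, which proves (iii). ∎

**Lemma 2.4.**

(i) *If $\gamma:[0,s]\to U$ is a unit speed geodesic from $q$ to a singularity, then*
$$\|N(q)-s\gamma'(0)\|\le\frac{s^2}{2(1-r(q))}.$$

(ii) *Let $p\in U$, $0<s\le n=\|N(p)\|$, $r(p)+s<R$ and $q=\exp_p(sN(p)/n)$. If $q\in U$, then*
$$\|N(q)\|\le n-s+\frac{ns-s^2/2}{1-r(q)}.$$
*If $s=n$, then $r(q)\le\Phi\big((r(q)^2+n^2)/2\big)$, whether or not $q\in U$.*

*Proof.* In (ii), let $\gamma:[0,s]\to\Omega$ be the Newton geodesic run backwards from $q$ to $p$. The assumption at the far end of $\gamma$ is then
$$X(\gamma(s))=0\ \text{ in (i)},\qquad X(\gamma(s))=n\,\mathscr DX(\gamma(s))\gamma'(s)\ \text{ in (ii)}.\tag{2.3}$$

Suppose first that $q$ is accessible, and put $r=r(q)$. Let $\xi$ be a minimizing geodesic from $p_0$ to $q$ followed by $\gamma$. Put $w=P_{\xi,r,0}\gamma'(0)$ and drop the index $\xi$. Then
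$$Y(r)=Y(r+s)-\int_0^sA(r+\tau)w\,d\tau.$$
In (i), $Y(r+s)=0$, so $Y(r)+sA(r)w\in\frac{s^2}2\mathcal C$. In (ii), $Y(r+s)=nA(r+s)w$, so
$$Y(r)-(n-s)A(r)w=(n-s)\big(A(r+s)-A(r)\big)w+\int_0^s\big(A(r+s)-A(r+\tau)\big)w\,d\tau,$$
which lies in $(ns-s^2/2)\,\mathcal C$. Since $P_{\xi,r,0}N(q)=-A(r)^{-1}Y(r)$, both bounds on $N(q)$ follow from Lemma 2.3(i). If $s=n$, then $Y(r)\in\frac{n^2}2\mathcal C$. Hence $r\xi'(0)\in v_0+\frac{r^2+n^2}2\mathcal C$, and (2.2) gives the last claim.

For general $q$, take accessible points $q_j\to q$ and unit speed geodesics $\gamma_j$ from $q_j$ with $\gamma_j'(0)\to\gamma'(0)$. For large $j$ we have $\gamma_j([0,s])\subset\Omega$, and (2.3) holds for $\gamma_j$ up to an error of norm $\varepsilon_j\to0$. This changes $Y(r+s)$ by at most $\|A_0^{-1}\|\varepsilon_j$, so the inequalities pass to the limit. ∎

We also need a first variation inequality at points where a minimizing geodesic may not exist.

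**Lemma 2.5.** *Let $x_j\to p\ne q$, where each $x_j$ is joined to $q$ by a minimizing geodesic with unit initial velocity $z_j$. Let $w_j\in T_{x_j}M$ be unit vectors with $w_j\to w$ and $\langle z_j,w_j\rangle\to\chi$. Then*
$$\limsup_{\varepsilon\downarrow0}\frac{d(\exp_p(\varepsilon w),q)-d(p,q)}{\varepsilon}\le-\chi.$$

*Proof.* Fix $\eta,\mu>0$. For all $x$ near $p$, the map $\exp_x$ is $(1+\eta)$-Lipschitz on a ball of fixed radius about $0$. Passing through the point $\exp_{x_j}(\mu\varepsilon z_j)$, we get, for small $\varepsilon$ and large $j$,
$$d(\exp_{x_j}(\varepsilon w_j),q)\le d(x_j,q)-\mu\varepsilon+(1+\eta)\varepsilon\|w_j-\mu z_j\|.$$
So the upper limit is at most $(1+\eta)\sqrt{\mu^2-2\mu\chi+1}-\mu$. Let $\eta\to0$ and then $\mu\to\infty$. ∎

## 3. KANTOROVICH'S THEOREM BEYOND THE CONSTANT 1/2

We first recall the result to be improved. For $\ell\le1/2$, put
$$t_*=\frac{1-\sqrt{1-2\ell}}K,\qquad t_{**}=\frac{1+\sqrt{1-2\ell}}K.$$

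**Theorem 3.1** (Ferreira and Svaiter [11]). *Let $\dim M<\infty$, $\mathscr DX\in\mathrm{Lip}_L(\Omega)$, $\|A_0^{-1}\|\le a$ and $K=aL$. Suppose that $\ell\le1/2$ and $B(p_0,t_*)\subseteq\Omega$. Then (1.1) is well defined, stays in $B(p_0,t_*)$, and converges to the only singularity $p_*$ in $B[p_0,t_*]$, with*
$$d(p_k,p_*)\le(2\ell)^{2^k}b/\ell.\tag{3.1}$$
*If $t_*<\rho\le t_{**}$ and $B(p_0,\rho)\subseteq\Omega$, there is no other singularity in $B(p_0,\rho)$.*

Our main result is the following.

**Theorem 3.2.** *Let $M$ be complete, of finite or infinite dimension, and let $X$ have constants $(K,K_\parallel)$. Suppose that*
$$9\ell^2+7\ell m\le4\tag{3.2}$$
*and that $B(p_0,R)\subseteq\Omega$, where $R=t_*$ if $\ell\le1/2$ and $R=6/(5K)$ if $\ell>1/2$. Put*
$$\rho_\pm=\frac{\sqrt{1-m+\ell}\pm\sqrt{1-m-\ell}}K.$$

(a) *The sequence (1.1) is well defined, stays in $B(p_0,\min\{R,1/K\})$, and converges to a singularity $p_*\in B[p_0,\rho_-]$.*

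(b) *There is no other singularity in $B[p_0,\rho_-]$, nor in any ball $B[p_0,\rho]$ with $\rho<\rho_+$ and $B(p_0,\rho)\subseteq\Omega$.*

(c) *Unless $\ell=m=1/2$, there are $C>0$ and $\theta\in(0,1)$, depending only on $\ell$ and $m$, such that $d(p_k,p_*)\le C\theta^{2^k}/K$ for all $k$. If $\ell\le1/2$, then (3.1) holds.*

Since $m\le\ell$, condition (3.2) holds whenever $\ell\le1/2$. In that range $\rho_-\le t_*\le t_{**}\le\rho_+$, so Theorem 3.2 and (2.1) give Theorem 3.1. If $m<\ell$, both radii are strictly better, and the convergence remains quadratic at $\ell=1/2$.

For existence alone, the thresholds can be found exactly, and they depend on the dimension.

**Theorem 3.3.** *In (a) and (b), let $X$ have constants $(K,K_\parallel)$.*

(a) *Let $\dim M<\infty$ and $B(p_0,2b)\subseteq\Omega$. Then $X$ has a singularity in $B[p_0,2b]$ if $\ell+m\le1$. The same is true if $\mathscr DX\in\mathrm{Lip}_L(\Omega)$ and*
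$$L\,\langle v_0,e\rangle\,\|A_0^{-*}e\|\le1/2\quad\text{for all unit vectors } e.\tag{3.3}$$

(b) *If $M$ is a Hilbert space, $B(p_0,1/K)\subseteq\Omega$ and $\ell^2+m\le3/4$, then $X$ has exactly one singularity in $B[p_0,1/K]$.*

(c) *These conditions are optimal. A quadratic field without singularities exists*

- *on $\mathbb R^n$, for any prescribed $X(p_0)$, invertible $\mathscr DX(p_0)$ and $L$ that violate (3.3);*
- *on $\mathbb R^2$, for any $0\le m\le\ell$ with $\ell+m>1$;*
- *on a separable Hilbert space, for any $0\le m\le\ell$ with $\ell^2+m>3/4$.*

*Moreover, for no pair $(\ell,m)$ can the radii $\rho_\pm$ in Theorem 3.2 be improved.*

We prove convergence first, then uniqueness, and then Theorem 3.3. Until the end of Section 3.2, the hypotheses of Theorem 3.2 are in force, with $K=1$.

From $m\le\ell$ and (3.2) we get $(3\ell+m)^2\le4$, and hence $\ell+m\le1$. Thus $\rho_\pm$ are real, and
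$$4\big(\Phi(r^2/2)^2-r^2\big)=(r^2-\rho_-^2)(r^2-\rho_+^2).$$
Consequently, for $r\ge0$,
$$\Phi(r^2/2)<r\iff\rho_-<r<\rho_+.\tag{3.4}$$
Let $f(t)=t^2/2-t+\ell$, whose roots for $\ell\le1/2$ are $t_*$ and $t_{**}$. If $m=\ell$, these equal $\rho_-$ and $\rho_+$. If $m<\ell$, then $\Phi(t)<\ell+t$ for $t>0$, so both lie in $(\rho_-,\rho_+)$.

### 3.1. Convergence

The case $\ell>1/2$ needs two lemmas. The first bounds the second Newton step.

**Lemma 3.4.** *If $\ell>1/2$, then $\|N(p_1)\|\le\ell/2$.*

*Proof.* Since $\ell\le2/3$, the geodesic $\xi(\tau)=\exp_{p_0}(\tau u)$, $0\le\tau\le\ell$, lies in $U$. The vector $z=P_{\xi,\ell,0}N(p_1)$ satisfies $A_\xi(\ell)z=-Y_\xi(\ell)$, that is,
$$-z=(A_\xi(\ell)-I)z+\int_0^\ell(A_\xi(\tau)-I)u\,d\tau.$$
For a unit vector $e$, the map $\psi(\tau)=(A_\xi(\tau)-I)^*e$ is $\Lambda(e)$-Lipschitz, takes values in a Hilbert space, and vanishes at $0$. Integration by parts gives
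$$-\langle z,e\rangle=\int_0^\ell\langle\psi'(\tau),z+(\ell-\tau)u\rangle\,d\tau.$$
With $J=\int_0^\ell\|z+\tau u\|\,d\tau$, we obtain $\|z\|\le J$ and $|\langle z,u\rangle|\le\alpha J$. Therefore
$$J\le\int_0^\ell\sqrt{J^2+2\alpha J\tau+\tau^2}\,d\tau.$$
Suppose that $J>\ell/2$. Dividing by $J$ gives $1<\ell I_\alpha$, where $I_\alpha=\int_0^1\sqrt{1+4\alpha s+4s^2}\,ds$. By the Cauchy–Schwarz inequality and $\log3<9/8$,
$$I_\alpha^2\le\int_0^1(1+2s)\,ds\int_0^1\frac{1+4\alpha s+4s^2}{1+2s}\,ds=4-2(1-\alpha)(2-\log3)\le\frac{9+7\alpha}4.$$
Then (3.2) gives $\ell I_\alpha\le1$, a contradiction. So $\|z\|\le J\le\ell/2$. ∎

The second lemma provides the annulus.

**Lemma 3.5.** *Let $h=\ell-1/2>0$ and $\sigma=\sqrt{h(1-2h)/3}$. Then $0<\sigma<1/5$, and there is $\sigma'\in(\sigma,1)$, depending only on $\ell$ and $m$, such that*
$$\Phi(r^2/2+2\sigma^2)<r\qquad\text{for }1-\sigma'\le r\le1+\sigma.\tag{3.5}$$
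*Moreover, $\rho_-<\max\{1-\sqrt h,\,8/9\}$.*

*Proof.* We have $h\le1/6$, so $\sigma^2\le1/27$. Also $m\le2-3\ell=1/2-3h$. Hence, for $0\le\omega\le1/2$,
$$1-2\omega-\Phi(\tfrac12-\omega)^2\ge h(2-h-6\omega)-\omega^2.\tag{3.6}$$

Take $r=1-\sigma$. Then $r^2/2+2\sigma^2=\frac12-\sigma y$ with $y=1-5\sigma/2$. Using (3.6) with $\omega=\sigma y$, and then $h\ge3\sigma^2$, we get
$$\begin{aligned}\frac{r^2-\Phi(r^2/2+2\sigma^2)^2}h&\ge2-h-6\sigma y-\frac{(1-2h)(4+y^2)}3\\&\ge\frac23+5\sigma^2-6\sigma y-\frac{y^2}3=\frac{4-52\sigma+215\sigma^2}{12}.\end{aligned}$$
The last expression is positive, since $52^2<16\cdot215$. So (3.5) holds at $r=1-\sigma$, and by continuity slightly to the left of it. It extends to $[1-\sigma,1+\sigma]$ because $\Phi$ is $1$-Lipschitz and $\frac12(r^2-(1-\sigma)^2)\le r-(1-\sigma)$ on that interval.

Now take $r=1-\min\{\sqrt h,1/9\}$ and $\omega=(1-r^2)/2\le1-r$. By (3.6),
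$$r^2-\Phi(r^2/2)^2\ge h\big(2-\tfrac16-\tfrac23\big)-h>0.$$
So $\rho_-<r$ by (3.4). ∎

*Proof of Theorem 3.2(a) and (c).* Write $r_k=r(p_k)$ and $s_k=\|N(p_k)\|$. If $p_k\in U$ and $r_k+s_k<R$, then $r_{k+1}\le r_k+s_k$, and Lemma 2.4(ii) gives
$$r_{k+1}\le\Phi\Big(\frac{r_{k+1}^2+s_k^2}2\Big),\qquad s_{k+1}\le\frac{s_k^2}{2(1-r_{k+1})}\ \text{ if } r_{k+1}<1.\tag{3.7}$$
When $s_k=0$, this follows from Lemma 2.3(iii) instead.

*Case $\ell\le1/2$.* Let $t_k\uparrow t_*$ be the Newton sequence of $f$ with $t_0=0$. Since $f(t_{k+1})=(t_{k+1}-t_k)^2/2$, induction with (3.7) gives $r_k\le t_k$ and $s_k\le t_{k+1}-t_k$. Thus $p_k$ converges to some $p_*$, and $d(p_k,p_*)\le t_*-t_k$. The classical estimate $t_*-t_k\le(2\ell)^{2^k}$ (see [11, 12]) gives (3.1), and hence (c) for $\ell<1/2$.

If $m<\ell=1/2$, then $s_k\le2^{-k-1}$ and $\eta=(1-\Phi(1/2))/2$ is positive. Choose $k_0$ with $2^{-k_0-1}\le\eta$. For $k\ge k_0$, (3.7) gives $r_{k+1}\le\Phi(1/2)+s_k^2/2\le1-\eta$ and $s_{k+1}\le s_k^2/(2\eta)$. So $s_{k_0+j}\le2\eta\,2^{-2^j}$, which proves (c).

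*Case $\ell>1/2$.* Let $g(t)=((1-t)^2+3\sigma^2)/2$. Put $t_1=\ell<1-\sigma$ and, as long as $t_k\le1-\sigma$,
$$t_{k+1}=t_k+\frac{g(t_k)}{1-t_k}.$$
The increments are at least $3\sigma^2/2$, so there is an index $k_0$ with $t_{k_0}\le1-\sigma<t_{k_0+1}$.

The choice of $\sigma$ gives $t_2-t_1=\ell/2$. Also $g(t_{k+1})=(t_{k+1}-t_k)^2/2$. By Lemma 3.4 and induction with (3.7),
$$r_k\le t_k,\qquad s_k\le t_{k+1}-t_k\qquad(1\le k\le k_0).$$
Let $x=1-t_{k_0}\ge\sigma$. The inequality $1-t_{k_0+1}=(x^2-3\sigma^2)/(2x)<\sigma$ forces $x<3\sigma$. Hence $s_{k_0}\le(x^2+3\sigma^2)/(2x)\le2\sigma$. Thus, for $k=k_0$,
$$r_k\le1-\sigma,\qquad s_k\le2\sigma.\tag{3.8}$$

Whenever (3.8) holds, $r_{k+1}\le r_k+s_k\le1+\sigma<R$, and $r_{k+1}\le\Phi(r_{k+1}^2/2+2\sigma^2)$ by (3.7). So (3.5) forces $r_{k+1}<1-\sigma'$, and then $s_{k+1}\le s_k^2/(2\sigma')$. Therefore (3.8) holds for all $k\ge k_0$, and
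$$s_{k_0+j}\le2\sigma'(\sigma/\sigma')^{2^j}\qquad(j\ge0).$$
This proves convergence to some $p_*\in B[p_0,1-\sigma]$, and it proves (c).

In both cases $\|X(p_k)\|\le2\|A_0\|s_k\to0$, so $X(p_*)=0$. If $m=\ell$, then $\ell\le1/2$ and $r(p_*)\le t_*=\rho_-$. Otherwise $r(p_*)<\rho_+$, since $t_*<\rho_+$ in the first case and $1-\sigma<\rho_+$ in the second. Lemma 2.3(iii) and (3.4) then give $r(p_*)\le\rho_-$. ∎

### 3.2. Uniqueness

As in [11], we follow the distance from a singularity to a moving point. Here the point moves along the continuous Newton trajectory, and a differential inequality replaces the analysis of equality cases used there.

Let $R_1=\min\{1,R\}$. The field $N/\|N\|$ is locally Lipschitz on $\{p\in U:X(p)\ne0\}$. Let $\zeta:[0,T)\to U$ be its integral curve from $p_0$, with $T\le R_1$ as large as possible. Then $r(\zeta(t))\le t$, and by completeness $\zeta$ has a limit $\zeta(T)$. If $T<R_1$, this limit is a singularity.

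**Lemma 3.6.** *The function $n(t)=\|N(\zeta(t))\|$ satisfies $(1-t)n(t)\le f(t)$ on $[0,T)$.*

*Proof.* The points $\zeta(t+s)$ and $\exp_{\zeta(t)}(s\zeta'(t))$ are at distance $o(s)$, and $N$ is locally Lipschitz. So Lemma 2.4(ii) gives $n'\le-1+n/(1-t)$ almost everywhere. This says that $((1-t)n)'\le f'$. Finally, $n(0)=f(0)$. ∎

**Lemma 3.7.** *Every singularity $q\in B[p_0,\rho_-]$ with $r(q)<R_1$ equals $\zeta(T)$.*

*Proof.* Write $x=1-t$. We define a comparison function $D$ on $[0,R_1]$. If $\ell\le1/2$, choose $\nu$ with $r(q)/t_*<\nu<1$ and put $D(t)=\nu(t_*-t)$. If $\ell>1/2$, put $\delta=\sqrt{\ell-1/2}$ and
$$D(t)=\begin{cases}x-\delta+2\delta^2/x,&x>6\delta,\\ 8x/9,&x\le6\delta.\end{cases}$$
In the second case $D(0)\ge\max\{1-\delta,8/9\}>\rho_-$ by Lemma 3.5. In both cases $D$ is continuous and piecewise smooth, with
$$D(0)>r(q),\qquad D(R_1)=0,\qquad 0<D(t)<R_1-t\quad(t<R_1).$$

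We claim that $d(\zeta(t),q)\le D(t)$ on $[0,T)$. It suffices to show that, at any time of equality, the upper right derivative of the left side is smaller than the right derivative $D'(t)$.

At such a time put $p=\zeta(t)$, $D=D(t)$ and $n=n(t)$. By Theorem 2.1, there are points $x_j\to p$ joined to $q$ by minimizing geodesics, with unit initial velocities $z_j$. For large $j$ these geodesics lie in $U$, because $t+D<R_1$. Passing to a subsequence, the cosine of the angle between $z_j$ and $N(x_j)$ tends to some $\chi$. By Lemma 2.5 it is enough to prove that $\chi>-D'(t)$.

Lemma 2.4(i) gives, in the limit,
$$n^2+D^2-2nD\chi\le\frac{D^4}{4x^2}.\tag{3.9}$$
With $n_0=D-D^2/(2x)>0$, this reads
$$2nD(1-\chi)\le(n-n_0)\frac{D^2}x-(n-n_0)^2.$$
In particular $n\ge n_0$. Using $D\le x$ and Lemma 3.6, we find
$$1-\chi\le\frac12\Big(1-\frac{n_0}n\Big)\le\frac12\Big(1-\frac{xD-D^2/2}{f(t)}\Big).\tag{3.10}$$
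There are three possibilities.

1. *$\ell\le1/2$.* With $\Delta=t_*-t$ we have $f(t)=x\Delta-\Delta^2/2$, so $xD-D^2/2\ge\nu f(t)$. By (3.10), $\chi\ge(1+\nu)/2>\nu=-D'(t)$.

2. *$\ell>1/2$ and $x>6\delta$.* Here $2f(t)=x^2+2\delta^2$ and $2xD-D^2=x^2-(x-D)^2\ge x^2-\delta^2$. By (3.10), $\chi\ge1-3\delta^2/(2x^2)>1-2\delta^2/x^2=-D'(t)$.

3. *$\ell>1/2$ and $x\le6\delta$.* The left side of (3.9) is at least $D^2(1-\chi^2)$, so $1-\chi^2\le16/81$. Since $\chi>0$ by (3.10), we get $\chi\ge\sqrt{65}/9>8/9=-D'(t)$.

This proves the claim, and so $d_T:=d(\zeta(T),q)\le D(T)$. If $T=R_1$, then $d_T=0$. If $T<R_1$, then $N(\zeta(T))=0$, and the same limiting use of Lemma 2.4(i) gives $d_T\le d_T^2/(2(1-T))$. As $d_T<1-T$, again $d_T=0$. ∎

**Lemma 3.8.** *If $\ell\le1/2$ and $q$ is a singularity with $r(q)=t_*$, then $q=\zeta(T)$.*

*Proof.* Take accessible points $\exp_{p_0}(\tau_je_j)\to q$ with $\|e_j\|=1$, $\tau_j<t_*$ and $\tau_j\to t_*$. By Lemma 2.3(i),
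$$(\tau_j-\ell)^2+2\tau_j\ell(1-\langle e_j,u\rangle)=\|\tau_je_j-v_0\|^2\le t_*^4/4+o(1).$$
Since $t_*-\ell=t_*^2/2$, it follows that $e_j\to u$. Thus $q=\xi(t_*)$, where $\xi(t)=\exp_{p_0}(tu)$.

Now $X(q)=0$ gives
$$\int_0^{t_*}\langle A_\xi(t)u,u\rangle\,dt=\ell=\int_0^{t_*}(1-t)\,dt.$$
Together with $\|A_\xi(t)u-u\|\le t$, this forces $A_\xi(t)u=(1-t)u$. Hence $Y_\xi(t)=-f(t)u$ and $N(\xi(t))=\frac{f(t)}{1-t}\xi'(t)$ for $t<t_*$. Therefore $\xi=\zeta$ and $T=t_*$. ∎

By Lemmas 3.7 and 3.8, every singularity in $B[p_0,\rho_-]$ equals $\zeta(T)$, and so equals $p_*$. If $\rho<\rho_+$ and $B(p_0,\rho)\subseteq\Omega$, apply Lemma 2.3(iii) with $\rho$ in place of $R$. By (3.4), every singularity in $B[p_0,\rho]$ lies in $B[p_0,\rho_-]$. This completes the proof of Theorem 3.2.

### 3.3. Exact Thresholds for Existence

*Proof of Theorem 3.3(a).* We first check that both hypotheses imply
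$$\Lambda(e)\langle v_0,e\rangle\le1/2\quad\text{for all unit vectors } e.\tag{3.11}$$
For (3.3) this is immediate. For the other hypothesis, note that $\Lambda(e)\le\sup_{y\in\mathcal C}\langle y,e\rangle$, and that for $y\in\mathcal C$
$$2\langle y,e\rangle\langle u,e\rangle=\langle y,2\langle u,e\rangle e-u\rangle+\langle y,u\rangle\le1+\alpha.$$
Thus $\Lambda(e)\langle v_0,e\rangle\le(\ell+m)/2$.

We now use the Brouwer degree; for the relation of Kantorovich's theorem to topological existence theorems in $\mathbb R^n$, see [1]. Let $\mathcal B\subset T_{p_0}M$ be the closed ball with center $v_0$ and radius $b$. For $x\in\mathcal B$, transport $X(\exp_{p_0}x)$ back to $p_0$ along $\tau\mapsto\exp_{p_0}(\tau x)$ and apply $A_0^{-1}$. This defines a continuous map $x\mapsto x-v_0+E(x)$, with $E$ as in Lemma 2.3(i).

A nonzero point of $\partial\mathcal B$ has the form $x=2ce$, with $\|e\|=1$ and $c=\langle v_0,e\rangle>0$. For $0\le\lambda<1$, (3.11) gives
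$$\langle x-v_0+\lambda E(x),e\rangle\ge c-2\lambda\Lambda(e)c^2\ge(1-\lambda)c>0.$$
At $x=0$ the homotopy $x-v_0+\lambda E(x)$ equals $-v_0\neq0$. So our map either vanishes on $\partial\mathcal B$ or has degree one. In either case it has a zero in $\mathcal B$. ∎

*Proof of Theorem 3.3(b).* Let $p_0=0$ and $G(x)=x-A_0^{-1}X(x)=v_0-E(x)$. On the closed unit ball,
$$\|G(x)\|\le\Phi(1/2)=\sqrt{\ell^2+m+1/4}\le1.$$
In its interior $\|DG(x)\|\le\|x\|<1$. The ball is strictly convex, so $G$ strictly decreases distances on it. A nonexpansive self-map of a closed ball in a Hilbert space has a fixed point [7], and strict decrease makes it unique. ∎

*Proof of Theorem 3.3(c).* Suppose that (3.3) fails for a unit vector $e$. Put $y=A_0^{-*}e$ and
$$X(x)=A_0(x-v_0)-\frac L2\langle x,e\rangle^2\frac y{\|y\|}.$$
This field has the prescribed data at $p_0=0$. With $t=\langle x,e\rangle$, we have $\langle X(x),y\rangle=t-\langle v_0,e\rangle-L\|y\|t^2/2$, which is negative for all $t$.

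Next, choose unit vectors $u,w\in\mathbb R^2$ with $\langle u,w\rangle=\alpha$. The field (1.2) has constants $(1,\alpha)$. Its zeros are the points $\ell u+r^2w/2$ with $r=\Phi(r^2/2)$, and such a point has norm $r$. There are none if $\ell+m>1$. If $\ell+m\le1$, their norms are exactly $\rho_-$ and $\rho_+$, so neither radius can be improved.

Finally, let $\ell^2+m>3/4$, which means $\|\ell u+w/2\|>1$. Let $e$ be the unit vector in the direction of $\ell u+w/2$, and put $a_0=\ell\langle u,e\rangle$ and $a_1=\langle w,e\rangle$. Then
$$0<a_1\le1,\qquad a_0+a_1/2>1.$$
For $(y,z)\in\mathbb R^2\oplus L^2(0,1)$, write $t=\langle y,e\rangle$ and $c=(t^2-\|z\|^2)/2$, and let $\tau$ be the variable in $(0,1)$. For $0<\varepsilon<1$ and $\eta=\sqrt{1-\varepsilon^2}$, define
$$X(y,z)=\big(y-\ell u-\eta cw,\ \ (1-t\tau)z-\varepsilon c(1-\tau^2)\big).$$
The quadratic part of $X$ is $-\frac12SQ(t,z)$, where
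$$Q(t,z)=(t^2-\|z\|^2,\,2tz),\qquad S(\beta,z)=\big(\eta\beta w,\ \tau z+\varepsilon\beta(1-\tau^2)\big).$$
Since $\|Q(t,z)\|=t^2+\|z\|^2$, polarization shows that the derivative of $Q/2$ is $1$-Lipschitz. Since $\tau^2+(1-\tau^2)^2\le1$, we have $\|S\|\le1$. Also $\|S^*(u,0)\|=\eta\alpha$. So $X$ has constants $(1,\alpha)$ at $p_0=0$, with $b=\ell$.

Suppose that $X(y,z)=0$, so that
$$t=a_0+\eta a_1c,\qquad(1-t\tau)z=\varepsilon c(1-\tau^2).$$
If $t>1$, square integrability of $z$ near $\tau=1/t$ forces $c=0$. Then $z=0$ and $t^2=2c=0$, which is absurd. Hence $t\le1$, which gives $|z|\le2\varepsilon|c|$ and
$$0\le(a_0+\eta a_1c)^2-2c=\|z\|^2\le4\varepsilon^2c^2.$$
If zeros existed for a sequence $\varepsilon\to0$, this inequality would keep $c$ bounded. A limit would then satisfy $t\le1$, $t^2=2c$ and $t=a_0+a_1c$. But for $t\le1$,
$$t-a_1t^2/2\le1-a_1/2<a_0.$$
So $X$ has no zero when $\varepsilon$ is small. ∎

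## 4. FINAL REMARKS

Theorem 3.2 confirms the expectation in [11] that Theorem 3.1 extends to infinite dimension: metric completeness is enough. Theorem 3.3 shows that the optimal existence condition does not extend. For $m=0$, it is $\ell\le1$ in finite dimensional manifolds and $\ell\le\sqrt3/2$ in infinite dimensional Hilbert space.

We do not claim that (3.2) is the best condition for convergence of Newton's method. For $m=0$, our results place the best constant valid in all dimensions between $2/3$ and $\sqrt3/2$. We also do not know whether Theorem 3.3(b) holds in curved manifolds. Finally, only the Lipschitz case has been treated here, and directional versions of the general majorant theorems of [2, 6, 14] remain to be found.
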